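# A Short Proof of Beise's Theorem on Unstable Fixed Points in Modern Continuous Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beise (2026) showed that, for large scaling factors, the update rule of a modern continuous Hopfield network has unstable fixed points near suitably separated faces of the pattern polytope. We give a short proof of the full theorem. The separation hypothesis is used at a single point, the point of least norm of the face. One inequality on a ball around this point gives a fixed point by Brouwer's theorem, and instability is read off from the trace of the Jacobian. The argument also locates the fixed point: for $n$ patterns and scaling factor $\beta$, it lies within $\sqrt{(\log n)/\beta}$ of the point of least norm.

## 1. Introduction

In the associative memory of Hopfield (1982), a pattern is recalled by iterating an update rule until it settles at a fixed point. The continuous version of Ramsauer et al. (2021) stores patterns $w_1,\dots,w_n\in\mathbb R^d$ by means of the **continuous Hopfield function**

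$$
f(x)=\sum_{j=1}^n p_j(x)\,w_j,\qquad p_j(x):=\frac{\exp(\beta\, w_j^Tx)}{Z(x)},\qquad Z(x):=\sum_{k=1}^n\exp(\beta\, w_k^Tx), \tag{1}
$$

where $\beta>0$. Throughout, the patterns are pairwise distinct unit vectors.

Ramsauer et al. obtained an attractive fixed point near each pattern for large $\beta$. When the patterns are the standard basis, $f$ is the softmax map. Tiňo (2009) determined all its fixed points, and for large $n$ and $\beta$ most of them are unstable. Schimmenti and Ciarchi (2026) give stability and bifurcation criteria for general patterns in terms of their Gram matrix.

The theorem treated here is due to Beise (2026). It attaches a fixed point to each face of the pattern polytope that, together with its facets, satisfies a separation condition. This fixed point is unstable unless the face is a vertex. Beise's proof, the only earlier one we know, has four parts:

- a Poincaré–Miranda theorem for polytopes, proved by degree theory;
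- an exponential estimate for the distance from $f(x)$ to a face;
- a verification of boundary conditions on two families of facets of a thickened polytope;
- a compactness argument and a quadratic form estimate for instability.

We keep Beise's idea of giving opposite signs to the directions along the face and those orthogonal to it. We apply it on a small ball around the point of least norm of the face. There the boundary condition is a single inequality, which follows from the fact that entropy is at most $\log n$. This replaces the first three parts, and a trace computation replaces the fourth. No result of Beise (2026) is used.

## 2. Main Result

We write $[n]:=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathrm{cv}$ for the convex hull and $Df$ for the Jacobian. The indices of the patterns that best match $x$ form the set

$$
A(x):=\{\,j\in[n]:\ w_j^Tx=\max_{k\in[n]}w_k^Tx\,\}.
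$$

As in Beise (2026), a fixed point $x$ is **unstable** if the spectral radius of $Df(x)$ exceeds $1$. A spectral radius below $1$ implies asymptotic stability.

Our only topological tool is the following classical theorem (see Evans, 2010, Section 8.1).

**Theorem 2.1 (Brouwer).** *A continuous map from a closed ball in $\mathbb R^d$ to itself has a fixed point.*

Beise's separation condition is as follows, with the convention $\max\emptyset=-\infty$.

**Definition 2.2.** A nonempty set $I\subset[n]$ is **convexly inner product separated (CIPS)** if

$$
\max_{j\in I}w_j^Tv>\max_{j\notin I}w_j^Tv\qquad\text{for all }v\in\mathrm{cv}\{w_j:j\in I\}.
$$

Equivalently, $A(v)\subset I$ for all such $v$.

Fix a nonempty $J\subset[n]$ and put $P:=\mathrm{cv}\{w_j:j\in J\}$. For a face $F$ of $P$, let $I(F):=\{j\in J:w_j\in F\}$. Faces are nonempty, so a single point has no facets. The hypothesis of the theorem is

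$$
J\text{ is CIPS, and }I(F)\text{ is CIPS for every facet }F\text{ of }P. \tag{H}
$$

Let $c$ be the **point of least norm** in $P$.

**Theorem 2.3 (Informal).** *Under (H) and for large $\beta$, the map $f$ has a fixed point that tends to $c$ as $\beta\to\infty$. It is unstable if $|J|>1$. If all faces of $P$ are CIPS, each has its own fixed point, and among these exactly the ones belonging to vertices are asymptotically stable.*

Hypothesis (H) enters the proof only through the next lemma.

**Lemma 2.4.** *Under (H), we have $A(c)=J$, and $c$ lies in the relative interior of $P$.*

**Remark 2.5.** Since the patterns have equal norm, $A(x)$ indexes the patterns nearest to $x$. The lemma thus places $c$ in the relative interior of the convex hull of its nearest patterns. Such points are known as the topological critical points of the distance function to the patterns; see Arnal (2024, Theorem 1.2). We do not need that theory.

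## 3. Mathematical Formulation and Proofs

Let $U:=\mathrm{span}\{w_i-w_j:i,j\in J\}$, and let $q_1,\dots,q_m$ be any orthonormal basis of $U^\perp$. Let $b_P$ be the mean of the $w_j$, $j\in J$. For $0<\eta<1$ and $\varepsilon>0$, Beise's scaled and thickened polytopes are

$$
P_\eta:=\eta P+(1-\eta)\,b_P,\qquad (P_\eta)^\varepsilon:=P_\eta+\Big\{z\in U^\perp:\ \sum_{i=1}^m|q_i^Tz|\le\varepsilon\Big\}.
$$

The following is Theorem 3.1 of Beise (2026), with the bound on $\|x^*-c\|$ added.

**Theorem 3.1.** *Assume (H). There are $\eta\in(0,1)$ and thresholds $\beta(\varepsilon)>0$, with $\beta(\varepsilon)\to\infty$ as $\varepsilon\to0$, such that the following hold.*

1. *For all $\varepsilon>0$ and $\beta\ge\beta(\varepsilon)$, the map $f$ has a fixed point $x^*\in(P_\eta)^\varepsilon$ with $\|x^*-c\|\le\sqrt{(\log n)/\beta}$.*
2. *If $|J|>1$, there is $\beta_0>0$ such that every fixed point in $(P_\eta)^\varepsilon$ is unstable whenever $\beta(\varepsilon)>\beta_0$ and $\beta>\beta_0$.*

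The next statement covers Theorem 2.3(2) and Corollary 3.2 of that paper.

**Corollary 3.2.** *Suppose $I(F)$ is CIPS for every face $F$ of $P$, including $P$ itself. For all large $\beta$ there are pairwise distinct fixed points $x_F$, one for each face, and $x_F$ tends to the point of least norm in $F$ as $\beta\to\infty$. The point $x_F$ is asymptotically stable if $F$ is a vertex, and unstable otherwise.*

We use the basic description of a polytope (Ziegler, 1995, Chapter 2). Within its affine hull, it is defined by one affine inequality per facet, and its relative interior consists of the points that lie on no facet.

**Proof (Lemma 2.4).** Since $c$ minimizes the norm on the convex set $P$,

$$
(v-c)^Tc\ge0\qquad\text{for all }v\in P. \tag{2}
$$

Pick $k\in A(c)$. By (H), $w_k$ lies in $P$ and in every facet that contains $c$. So each facet inequality is either strict at $c$, or an equality at both $c$ and $w_k$. Hence $c+t(c-w_k)\in P$ for small $t>0$. Applying (2) to this point and to $w_j$ gives

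$$
w_k^Tc\le\|c\|^2\le w_j^Tc\qquad\text{for all }j\in J.
$$

Thus $J\subset A(c)$, and equality holds because $J$ is CIPS. If a facet $F$ contained $c$, then (H) would give $J=A(c)\subset I(F)$, which is impossible. ∎

The second lemma records two standard properties of the softmax. The first is the entropy bound behind the log-sum-exp approximation of a maximum (see Nesterov, 2005). The covariance formula in the second appears in Ramsauer et al. (2021).

**Lemma 3.3.** *For all $x\in\mathbb R^d$ and $v\in\mathrm{cv}\{w_1,\dots,w_n\}$,*

$$
(v-f(x))^Tx\le\frac{\log n}{\beta}. \tag{3}
$$

*Moreover, $Df(x)$ is symmetric and positive semidefinite, with*

$$
\operatorname{tr}Df(x)=\beta\,\big(1-\|f(x)\|^2\big). \tag{4}
$$

**Proof (Lemma 3.3).** We have $\beta v^Tx\le\max_j\beta w_j^Tx\le\log Z$. By concavity of the logarithm,

$$
\beta\,(v-f(x))^Tx\le\sum_jp_j\,(\log Z-\beta w_j^Tx)=\sum_jp_j\log\frac1{p_j}\le\log n .
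$$

Next, $\nabla p_j=\beta p_j\,(w_j-f(x))$, so

$$
Df(x)=\beta\Big(\sum_jp_j\,w_jw_j^T-f(x)f(x)^T\Big).
$$

This is $\beta$ times a covariance matrix, and $\|w_j\|=1$ gives (4). ∎

**Proof (Theorem 3.1).** If $n=1$, then $f\equiv w_1=c$ and the claim is trivial. Let $n\ge2$.

*Choice of constants.* By Lemma 2.4, $c$ lies in the relative interior of $P$, and hence in that of $P_\eta$ for some $\eta<1$ close to $1$. Fix this $\eta$. Since $A(c)=J$, for $z\in U^\perp$ the numbers $w_j^T(c+2z)$, $j\in J$, are all equal. For small $z$ they still exceed those with $j\notin J$. So there is $r>0$ such that

$$
c+2y\in P_\eta\subset P\quad\text{and}\quad A(c+2z)=J\qquad\text{for all }y\in U,\ z\in U^\perp\text{ with }\|y\|,\|z\|\le r. \tag{5}
$$

Set

$$
\beta(\varepsilon):=\max\{r^{-2},\,d\,\varepsilon^{-2}\}\,\log n .
$$

*Existence.* Let $\beta\ge\beta(\varepsilon)$, and let $B$ be the closed ball about $c$ of radius

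$$
s:=\sqrt{(\log n)/\beta}\le\min\{r,\ \varepsilon/\sqrt d\,\}.
$$

Write $x\in B$ as $x=c+y+z$ with $y\in U$ and $z\in U^\perp$. Then $c+y\in P_\eta$ by (5), and $\sum_i|q_i^Tz|\le\sqrt d\,\|z\|\le\varepsilon$. Hence $B\subset(P_\eta)^\varepsilon$, and it suffices to find a fixed point in $B$.

Put $v:=c+2y$ and $u:=c+2z$. By (5), $v\in P$ and $v^Tu=\max_jw_j^Tu\ge f(x)^Tu$. Together with (3), we have

$$
(v-f(x))^Tx\le s^2\qquad\text{and}\qquad(v-f(x))^Tu\ge0 .
$$

Subtracting gives $(v-f(x))^T(x-u)\le s^2$. Let $R$ be the orthogonal reflection $y+z\mapsto y-z$. Since $v-x=x-u=R(x-c)$, the last inequality reads

$$
(x-f(x))^TR(x-c)\ \le\ s^2-\|x-c\|^2\qquad\text{for all }x\in B. \tag{6}
$$

Suppose $f$ has no fixed point in $B$. Then

$$
x\ \longmapsto\ c+s\,R\,\frac{x-f(x)}{\|x-f(x)\|}
$$

maps $B$ continuously to itself, so it fixes some $x$ by Theorem 2.1. At this point $\|x-c\|=s$, and $R(x-c)$ is a positive multiple of $x-f(x)$. The left side of (6) is then positive and the right side is zero, a contradiction. This proves part 1.

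*Instability.* If $|J|>1$, then $b_P$ is a mean of at least two distinct unit vectors, so $\|b_P\|<1$. Put

$$
\varepsilon_0:=\tfrac12(1-\eta)(1-\|b_P\|)>0,\qquad\beta_0:=\max\{\beta(\varepsilon_0),\ d/\varepsilon_0\}.
$$

As $\beta(\cdot)$ is nonincreasing, $\beta(\varepsilon)>\beta_0$ forces $\varepsilon<\varepsilon_0$. Every $x\in(P_\eta)^\varepsilon$ then satisfies

$$
\|x\|\le\eta+(1-\eta)\|b_P\|+\varepsilon\le1-\varepsilon_0 .
$$

If also $f(x)=x$ and $\beta>\beta_0$, then (4) gives

$$
\operatorname{tr}Df(x)=\beta\,(1-\|x\|^2)\ge\beta\varepsilon_0>d .
$$

So one of the $d$ eigenvalues of $Df(x)$ exceeds $1$. ∎

**Proof (Corollary 3.2).** The facets of a face of $P$ are faces of $P$, so Theorem 3.1 applies to each $I(F)$. Using it with a fixed, sufficiently small $\varepsilon$ gives the points $x_F$, their limits, and their instability when $F$ is not a vertex. By Lemma 2.4 the limits lie in the relative interiors of different faces. They are therefore distinct, and so are the $x_F$ for large $\beta$.

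Now let $F=\{w_k\}$. Since $x_F\to w_k$ and $A(w_k)=\{k\}$, there is $\gamma>0$ with $(w_k-w_j)^Tx_F\ge\gamma$ for all $j\ne k$ and all large $\beta$. Then $p_j(x_F)\le e^{-\beta\gamma}$ for $j\neq k$, so $\|f(x_F)-w_k\|\le2ne^{-\beta\gamma}$. By (4),

$$
\operatorname{tr}Df(x_F)\le2\beta\,\|f(x_F)-w_k\|\le4n\beta e^{-\beta\gamma}\longrightarrow0 .
$$

As $Df(x_F)$ is positive semidefinite, its spectral radius is below $1$ for large $\beta$. ∎

**Remark 3.4.** Several devices above are borrowed. The subtraction leading to (6) is the usual proof that the subdifferential of a convex function is monotone (Rockafellar, 1970, Section 24), here with an error term. Applying Brouwer's theorem to a normalized vector field is a standard way to find a zero of the field (Evans, 2010, Section 9.1). Beise also derives instability from the covariance formula, and Raya and Ambrogioni (2023, Appendix A.3) use a trace to test the stability of the origin in a spherically symmetric diffusion model.

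## 4. Conclusion

Beise's theorem follows from the position of the point of least norm (Lemma 2.4), the inequality (6) and the trace identity (4). The proof gives two further pieces of information. It identifies $c$ as the limit of the fixed point obtained, which addresses the question of position raised by Beise. It also shows that Theorem 3.1 holds whenever the conclusion of Lemma 2.4 does, so separation needs to be checked at only one point. We have not addressed uniqueness of the fixed point or tried to optimize the thresholds.

## References

C. Arnal (2024). The distance function to a finite set is a topological Morse function. arXiv:2407.15578.

H.-P. Beise (2026). On unstable fixed points in modern continuous Hopfield networks. arXiv:2603.27804.

L. C. Evans (2010). *Partial Differential Equations*, 2nd ed. American Mathematical Society.

J. J. Hopfield (1982). Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci. USA* 79, 2554–2558.

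Yu. Nesterov (2005). Smooth minimization of non-smooth functions. *Math. Program.* 103, 127–152.

H. Ramsauer et al. (2021). Hopfield networks is all you need. *International Conference on Learning Representations*. arXiv:2008.02217.

G. Raya and L. Ambrogioni (2023). Spontaneous symmetry breaking in generative diffusion models. arXiv:2305.19693.

R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.

V. M. Schimmenti and M. Ciarchi (2026). A bifurcation theory for the equilibria of modern Hopfield networks. arXiv:2609.07757.

P. Tiňo (2009). Bifurcation structure of equilibria of iterated softmax. *Chaos, Solitons & Fractals* 41, 1804–1816.

G. M. Ziegler (1995). *Lectures on Polytopes*. Springer.
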